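# A Short Proof of the Optimal Rate in Expectation for Two-Register Symmetric Gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Anderson, Cao and Morse found the unique coefficient that makes two-register symmetric gossip converge fastest in expectation. This paper gives a short, self-contained proof of their theorem. At the optimal coefficient, the relevant characteristic roots lie in a disc. At any other coefficient, one identity shows that some root lies strictly to the right of that disc. The proof neither differentiates eigenvalues nor tracks which of them are real or dominant. It applies to every symmetric gossip strategy whose links connect a network of at least three nodes, and it establishes unique optimality among all real coefficients.**

## I. INTRODUCTION

Averaging the measurements held by the nodes of a network is a basic task in distributed computation. Randomized gossip [1] does this by repeatedly letting two neighbors average their values, which is simple but can be slow. Cao, Spielman and Yeh [2] proposed giving each node a shift-register of earlier values, and observed large speedups in simulation. For two registers and symmetric gossip, Liu, Anderson, Cao and Morse [3] determined the unique coefficient that optimizes the rate of convergence in expectation; see also their journal paper [4]. The proof in [3] computes the eigenvalues by radicals, locates the $n-1$ thresholds at which they leave the real axis, identifies the dominant one on three intervals, and then uses monotonicity and continuity. The proof of one step, Lemma 4 of [3], is deferred to the full version.

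The deterministic counterpart of this problem is classical. It arises in over-relaxation [5], the second-order Richardson method [6], the heavy ball method [7], and diffusion and consensus with memory [8], [9], [10]. The formula for the optimal coefficient comes from that theory, as does the observation that the roots then lie on a circle. More recent treatments of deterministic consensus, with additional free parameters, use the Jury and Routh criteria [11], [12]. The relation between shift-register gossip and the heavy ball method is discussed in [13]. In randomized gossip, however, a node is usually idle. Each deterministic root $\zeta$ is then replaced by $1-h+h\zeta$ with $h=2/n$, and the classical lower bound on $|\zeta|$ does not by itself give the required lower bound on $|1-h+h\zeta|$.

The contribution of this paper is a proof of the main result of [3], its Theorem 2, in two short paragraphs. We bound the real part of a root instead of its modulus, using a sum of reciprocals that does not depend on the coefficient. This handles all nonoptimal coefficients at once. Sums of this kind are familiar from the proof of the Gauss–Lucas theorem. The role of multiple roots in minimizing the largest real part is also known, and is treated in general in [14]. None of the cited results is used in our proofs. In section II, we describe the algorithm. In section III, we prove convergence in expectation, optimality and acceleration, and compare the argument with that of [3].

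## II. GOSSIP ALGORITHM

Consider $n\ge 3$ nodes and a symmetric stochastic matrix $P=[p_{ij}]$ with zero diagonal. We assume that the links with $p_{ij}>0$ connect the network, or equivalently that the eigenvalues of $P$ satisfy

$$1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_n\ge-1 .$$

The assumptions of [3] imply ours. That paper also requires $\lambda_n>-1$, which already rules out $n=2$.

At each time, independently of the past, a node $i$ is drawn uniformly and selects a partner $j$ with probability $p_{ij}$. In the original algorithm [1], both nodes adopt the mean of their values. In the accelerated algorithm [2], each node $k$ has registers $x_{k1}$ and $x_{k2}$, and the two nodes $k\in\{i,j\}$ perform

$$
\begin{cases}
x_{k1}(t+1)=\dfrac{\omega}{2}\big(x_{i1}(t)+x_{j1}(t)\big)+(1-\omega)\,x_{k2}(t)\\[4pt]
x_{k2}(t+1)=x_{k1}(t)
\end{cases}
\tag{1}
$$

for a fixed real coefficient $\omega$. The other nodes are idle.

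Put $h=2/n$ and $W=(I+P)/2$. The eigenvalues of $W$ are $s_i=(1+\lambda_i)/2\in[0,1]$, and we write $s=s_2$. Since $0=\operatorname{tr}P\le 1+(n-1)\lambda_2$, we have $\lambda_2>-1$, and so $0<s<1$.

In one step, node $i$ is paired with $j$ with probability $(p_{ij}+p_{ji})/n=hp_{ij}$, and is idle with probability $1-h$. The original algorithm therefore has expectation matrix $\bar A=(1-h)I+hW$. For (1), the state $z=[x_{11}\cdots x_{n1}\ x_{12}\cdots x_{n2}]'$ satisfies $E[z(t)]=\bar B^{\,t}z(0)$, where

$$
\bar B=\bar B(\omega)=(1-h)I+hM,\qquad
M=\begin{bmatrix}\omega W&(1-\omega)I\\ I&0\end{bmatrix}.
\tag{2}
$$

Both $\bar A$ and $\bar B$ fix the all-ones vector $\mathbf 1$ of the appropriate dimension. For either matrix, let $\rho_2$ be the largest modulus of an eigenvalue after one copy of the eigenvalue $1$ is deleted. As in [3], this number measures the rate of convergence in expectation, with smaller values being faster.

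## III. ANALYSIS

The assumptions of section II are in force throughout.

### A. Convergence in Expectation

We begin with the usual separation into modes.

**Lemma 1:** Counted with multiplicity, the eigenvalues of $\bar B$ are the numbers $1-h+h\zeta$, where $\zeta$ runs through the roots of

$$q_i(\zeta)=\zeta^2-\omega s_i\zeta+\omega-1,\qquad i=1,\dots,n.$$

The roots of $q_1$ are $1$ and $\omega-1$.

*Proof:* Take an orthogonal eigenbasis $v_1=\mathbf 1,v_2,\dots,v_n$ of $W$, with $Wv_i=s_iv_i$. The planes $V_i$ spanned by $(v_i,0)$ and $(0,v_i)$ decompose $\mathbb R^{2n}$. On $V_i$, the matrix $M$ acts as

$$\begin{bmatrix}\omega s_i&1-\omega\\1&0\end{bmatrix},$$

whose characteristic polynomial is $q_i$. Finally, $q_1(\zeta)=(\zeta-1)(\zeta-\omega+1)$. ∎

Thus $\rho_2(\bar B)$ is the maximum of $|1-h+h\zeta|$ over $\zeta=\omega-1$ and the roots of $q_2,\dots,q_n$. We call these values of $\zeta$ the *nontrivial roots*.

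The next theorem recovers Theorem 1 of [3]. It also confirms that, for $1\le\omega<2$, the number $\rho_2(\bar B)$ is the second largest eigenvalue modulus, which is the definition used there.

**Theorem 1:** If $1\le\omega<2$, then $\rho_2(\bar B)<1$. If in addition $x_{i1}(0)=x_{i2}(0)$ for all $i$, then $E[z(t)]\to x_{\rm ave}\mathbf 1$, where $x_{\rm ave}=\frac1n\sum_i x_{i1}(0)$.

*Proof:* Let $i\ge2$. A nonreal root of $q_i$ has $|\zeta|^2=\omega-1<1$. A real $\zeta$ with $|\zeta|\ge1$ is not a root, because

$$q_i(\zeta)>\zeta^2-\omega|\zeta|+\omega-1=(|\zeta|-1)(|\zeta|-\omega+1)\ge0 .$$

Also $0\le\omega-1<1$. Every nontrivial root therefore has modulus less than $1$, and the triangle inequality gives $\rho_2(\bar B)<1$. Under the stated initialization, $z(0)-x_{\rm ave}\mathbf 1$ lies in $V_2\oplus\cdots\oplus V_n$, on which $\bar B^{\,t}\to0$. ∎

### B. The Optimal Coefficient

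Define

$$r=\frac{s}{1+\sqrt{1-s^2}},\qquad \omega^*=1+r^2=\frac{2}{1+\sqrt{1-s^2}} .$$

Then

$$0<r<s<1,\qquad \omega^*s=2r. \tag{3}$$

In particular $\omega^*\in(1,2)$. Substituting $s=(1+\lambda_2)/2$ gives the expression in [3],

$$\omega^*=\frac{8-4\sqrt{4-(1+\lambda_2)^2}}{(1+\lambda_2)^2}.$$

**Theorem 2:** For every real $\omega$,

$$\rho_2(\bar B(\omega))\ \ge\ 1-h+hr,$$

with equality if and only if $\omega=\omega^*$. In particular, $\omega^*$ is the unique minimizer of $\rho_2(\bar B(\omega))$ on $(1,2)$.

*Proof:* First let $\omega=\omega^*$. For $i\ge2$ we have $q_i(\zeta)=\zeta^2-\omega^*s_i\zeta+r^2$, and $0\le\omega^*s_i\le2r$ by (3). The discriminant is nonpositive, so the two roots are conjugate with product $r^2$, and both have modulus $r$. The remaining nontrivial root is $\omega^*-1=r^2<r$. Hence $|1-h+h\zeta|\le1-h+hr$ for every nontrivial root. Equality is attained, since $q_2(\zeta)=(\zeta-r)^2$.

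Now let $\omega=\omega^*+\delta$ with $\delta\ne0$. Then $q_2(\zeta)=(\zeta-r)^2+\delta(1-s\zeta)$, that is,

$$q_2(r+u)=u^2-\delta s\,u+\delta(1-rs).$$

The roots $u_1,u_2$ of this quadratic have sum $\delta s$ and product $\delta(1-rs)\neq0$. Dividing cancels $\delta$:

$$\frac1{u_1}+\frac1{u_2}=\frac{s}{1-rs}>0. \tag{4}$$

Since $\operatorname{Re}(1/u)=\operatorname{Re}u/|u|^2$, one of the roots, say $u_1$, has positive real part. Therefore

$$\rho_2(\bar B(\omega))\ \ge\ \operatorname{Re}\big(1-h+h(r+u_1)\big)\ >\ 1-h+hr. \qquad ∎$$

The eigenvalues $1-h+hs_i$ of $\bar A$ are nonnegative, so $\rho_2(\bar A)=1-h+hs$. Because $r<s$, we also recover the corollary of [3].

**Corollary:** With $\omega=\omega^*$, two-register symmetric gossip has a strictly faster rate of convergence in expectation than the original algorithm:

$$\rho_2(\bar B(\omega^*))=1-\frac2n(1-r)\ <\ 1-\frac2n(1-s)=\rho_2(\bar A).$$

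### C. Comparison with Earlier Proofs

The proof in [3] obtains the minimizer from a piecewise description of the whole function $\omega\mapsto\rho_2(\bar B(\omega))$. The proof above does not produce that description and does not need it. The full spectrum is examined at the single point $\omega^*$, and at all other points one quadratic suffices. Identity (4) replaces the root formulas, the thresholds, Lemmas 4 and 5, and the monotonicity and continuity arguments of [3]. This comparison is with the conference paper, as the full text of [4] was not available to us.

The classical deterministic argument treats $\omega<\omega^*$ and $\omega>\omega^*$ separately, using a real root in the first case and the product of the roots in the second. Identity (4) covers both cases, with no stability criterion and no separate discussion of uniqueness. It also explains why random activation leaves the optimal coefficient unchanged. At $\omega^*$, all nontrivial roots lie in the disc $|\zeta|\le r$, while at any other coefficient one lies in the half-plane $\operatorname{Re}\zeta>r$. Neither statement involves $h$. Consequently, Theorem 2 holds for the matrix (2) with any $h\in(0,1]$, including the deterministic case $h=1$.

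## IV. CONCLUSIONS AND FUTURE WORKS

We have given a short proof of the theorem of Liu, Anderson, Cao and Morse on the optimal coefficient for two-register symmetric gossip, together with their results on convergence in expectation and acceleration. The proof allows bipartite networks and compares the optimal coefficient with all real coefficients. It concerns the expected state only, and makes no claim about convergence in mean square. It remains to be seen whether a similar bound on real parts can simplify the analysis of more than two registers, or of asymmetric gossip, where the expectation matrix need not split into $2\times2$ blocks in this way.

## REFERENCES

[1] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 52(6):2508–2530, 2006.

[2] M. Cao, D. A. Spielman, and E. M. Yeh. Accelerated gossip algorithms for distributed computation. In *Proc. of the 44th Annual Allerton Conference on Communication, Control, and Computation*, pages 952–959, 2006.

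[3] J. Liu, B. D. O. Anderson, M. Cao, and A. S. Morse. Analysis of accelerated gossip algorithms. In *Proc. of the Joint 48th IEEE Conference on Decision and Control and 28th Chinese Control Conference*, 2009.

[4] J. Liu, B. D. O. Anderson, M. Cao, and A. S. Morse. Analysis of accelerated gossip algorithms. *Automatica*, 49(4):873–883, 2013.

[5] D. M. Young. Iterative methods for solving partial difference equations of elliptic type. *Transactions of the American Mathematical Society*, 76:92–111, 1954.

[6] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II. *Numerische Mathematik*, 3:147–168, 1961.

[7] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

[8] S. Muthukrishnan, B. Ghosh, and M. H. Schultz. First- and second-order diffusive methods for rapid, coarse, distributed load balancing. *Theory of Computing Systems*, 31:331–354, 1998.

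[9] J. Liu and A. S. Morse. Accelerated linear iterations for distributed averaging. *Annual Reviews in Control*, 35(2):160–165, 2011.

[10] A. Sarlette. Adding a single state memory optimally accelerates symmetric linear maps. arXiv:1412.0402, 2014.

[11] J. Dai, J.-W. Yi, and L. Chai. Optimal memory scheme for accelerated consensus over multi-agent networks. arXiv:2112.07108, 2021.

[12] J.-W. Yi, L. Chai, and J. Zhang. Convergence rate of accelerated average consensus with local node memory: optimization and analytic solutions. arXiv:2110.09678, 2021.

[13] N. Loizou and P. Richtárik. Revisiting randomized gossip algorithms: general framework, convergence rates and novel block and accelerated protocols. arXiv:1905.08645, 2019.

[14] V. D. Blondel, M. Gürbüzbalaban, A. Megretski, and M. L. Overton. Explicit solutions for root optimization of a polynomial family with one affine constraint. *IEEE Transactions on Automatic Control*, 57(12):3078–3089, 2012.
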